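# Explaining Every Cluster with a Bounded Number of Exemplars: Complexity and Approximation Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the exemplar model of Davidson et al., an instance is explained if its own cluster contains an exemplar within distance $\epsilon$. When the number of exemplars is bounded, the known guarantee counts explained instances in total, and whole clusters can be left unexplained. We ask how much of *every* cluster can be explained, and show that the best polynomial-time ratio is $1-1/e$, up to an arbitrarily small loss. Suppose some $k$-clustering of diameter $D$ explains a fraction $\theta$ of each cluster with $\beta$ exemplars. For any $\gamma\in(0,1/2]$, our algorithm explains a fraction $(1-1/e-\gamma)\theta$ of each cluster, with at most $k$ clusters, at most $\beta$ exemplars and diameter $O(D\log(1/\gamma))$. It is deterministic and works in every metric and for every $k$. A better ratio is NP-hard at any diameter. In particular, the optimal number of exemplars suffices to explain 63% of every cluster efficiently, and five times that number suffices for 99%.

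## 1 Introduction

Clusters of embedded images or text are hard to describe by their features. Davidson, Livanos, Gourru, Walker, Velcin and Ravi [8] proposed describing them by exemplars, each of which explains the members of its cluster within distance $\epsilon$. They gave two algorithms with diameter at most $2(D^*+\epsilon)$, where $D^*$ is the optimal diameter of a $k$-clustering. The first explains all $n$ instances with $O(N^*\log n)$ exemplars, where $N^*$ is the minimum needed. The second respects a budget $\beta$ and comes within a factor $1-1/e$ of the largest possible number of explained instances.

The text introducing the second algorithm speaks of coverage in each cluster, but the theorem bounds only the total. The difference matters. Take $k=\beta=2$ and two distant sites. One holds two large tight clumps at distance $2\epsilon$, and the other holds two single instances at distance $2\epsilon$. Maximizing the total puts both exemplars at the first site, so a reader learns nothing about the second cluster. One exemplar per site would explain half of each cluster.

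**Core Idea.** We judge a clustering by its worst explained cluster. This gives one coverage objective per cluster, and problems with many coverage objectives are in general inapproximable [16]. Here, however, the algorithm also chooses the clusters, so it can move unexplained instances to nearby clusters that have coverage to spare. We select exemplars so that enough coverage is available near every subset of the data at once.

**Contributions.**

1. We formulate clustering with a per-cluster explanation requirement and observe that no ratio above $1-1/e$ is achievable unless P = NP (Theorem 1).
2. We give a simple algorithm with small constants that uses $k-1$ extra exemplars (Theorem 2). It explains half of every cluster with $N^*+k-1$ exemplars, at the diameter $2(D^*+\epsilon)$ of [8].
3. Our main algorithm attains the ratio $1-1/e-\gamma$ in every cluster, with no extra clusters or exemplars and no additive error. Its diameter is within a factor $O(\log(1/\gamma))$ of optimal (Theorem 3).
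4. For every fixed integer $\lambda\ge1$, the same algorithm explains a fraction $1-e^{-\lambda}-\gamma$ of every cluster with $\lambda N^*$ exemplars and diameter $2D^*+O(\epsilon\log(1/\gamma))$ (Corollary 1). None of these factors depends on $n$ or $k$.

**Organization.** Section 2 outlines the method and Section 3 defines the problem. Section 4 contains the results and proofs. Earlier work and open questions follow.

## 2 Overview of Our Approach

**Difficulty of the Problem.** Choosing exemplars first, by total coverage, fails on the example above. Fixing the clusters first also fails, since a boundary may separate an instance from many others that only it can explain. Random rounding of a linear program is good in expectation, but a cluster may have only a few exemplars, so there is no concentration to support a union bound over clusters.

**Coverage Near Every Set.** We split a fractional solution into unit pieces of small diameter and choose one exemplar from each by the method of conditional expectations. Each choice considers only total coverage. Nevertheless, for *every* set $A$, the number of instances finally covered near $A$ is at least the number that random rounding would cover inside $A$ in expectation (Lemma 3).

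**Trading Off Explained Fraction Against Diameter.** Covered instances must stay with their exemplars, so only uncovered ones can move. The covered instances near an uncovered set need part of the local coverage for themselves. We therefore apply Lemma 3 repeatedly to growing sets. The shortfall decreases geometrically, and $O(\log(1/\gamma))$ rounds suffice.

**Small Clusters.** A cluster can absorb only a whole number of uncovered instances, and rounding down is costly when the cluster is small. But where there are few exemplars, random rounding does strictly better than $1-1/e$. This surplus pays for rounding down (Lemma 4).

## 3 Definitions

### 3.1 Basic Definitions

Let $(X,d)$ be a metric space on $n$ instances and let $\epsilon>0$. For an instance or set $A$, write $B(A,s)=\{x:d(x,A)\le s\}$. For a function $y$ on $X$, write $y(A)$ for its sum over $A$.

A *solution* is a partition of $X$ into clusters, together with a set of *exemplars* inside each cluster. Its *diameter* is the largest distance between two instances of one cluster. An instance is *explained* if it is within $\epsilon$ of an exemplar of its own cluster. A solution is **$\theta$-explained** if every cluster $C$ has at least $\theta|C|$ explained instances. Merging clusters preserves this property.

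As in [8], $D^*$ is the least diameter of a partition into at most $k$ clusters, and $N^*$ is the least size of a set $E\subseteq X$ with $B(E,\epsilon)=X$.

### 3.2 Additional Definitions

We use three known results.

**Gonzalez Blocks.** Farthest-first traversal [14] partitions $X$ into blocks $P_1,\dots,P_k$ with centers $g_j$ such that $P_j\subseteq B(g_j,D^*)$.

**Hall's Condition.** Suppose each item has a set of admissible bins and each bin has an integer capacity. All items can be assigned if and only if, for every set $T$ of items, the bins admissible for some item of $T$ have total capacity at least $|T|$. A maximum flow finds the assignment.

**Gap Maximum Coverage.** Given subsets $Y_1,\dots,Y_m$ of a set $\Omega$ and an integer $\beta$, it is NP-hard for every fixed $\eta>0$ to distinguish two cases [10; 11, §2.1]: some $\beta$ of the subsets cover $\Omega$, or any $\beta$ of them cover at most $(1-1/e+\eta)|\Omega|$ elements.

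### 3.3 Main Problem Formulation

**Simultaneous Construction of Clusters and Uniform Explanations (SCCU)**

*Given:* A metric space $X$, a radius $\epsilon>0$, positive integers $k\le n$ and $\beta$, and a rational $\theta\in(0,1]$.

*Requirement:* Find a $\theta$-explained solution of minimum diameter with at most $k$ clusters and at most $\beta$ exemplars.

Our guarantees concern feasible inputs. Let $\mathrm{OPT}$ be the optimal diameter, and let $\Delta^*$ be the optimal diameter when the number of clusters is unrestricted. Then
$$\max\{D^*,\Delta^*\}\le \mathrm{OPT}.$$
If $\theta=1$ and $\beta\ge N^*$, then $\Delta^*\le2\epsilon$, since each exemplar can have a cluster of its own.

If $\beta\ge n$, we return the Gonzalez blocks with every instance as an exemplar. We therefore assume $\beta<n$. Every cluster needs an exemplar, so this gives $\Delta^*>0$.

## 4 Algorithmic Results

### 4.1 A Limit on the Explained Fraction

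The lower bound is a routine consequence of the hardness of maximum coverage.

**Theorem 1.** *For every $\gamma>0$, it is NP-hard to distinguish the following cases: (i) there is a $1$-explained solution with one cluster and at most $\beta$ exemplars; (ii) no solution with at most $\beta$ exemplars is $(1-1/e+\gamma)$-explained, whatever its diameter and number of clusters.*

**Proof:** Start from Gap Maximum Coverage with $\eta=\gamma/2$. Create one instance for each subset and $Q>2(m+\beta)/\gamma$ copies of each element. Put distance 1 between any two subsets, and between a subset and each copy of its elements. All other distances are 2, and $\epsilon=1$.

A cover by $\beta$ subsets gives case (i). In the other case, note that a copy explains no other copy. So $\beta$ exemplars explain at most
$$m+\beta+(1-1/e+\gamma/2)Q|\Omega|<(1-1/e+\gamma)n$$
instances, and some cluster falls short. ∎

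### 4.2 A Relaxation for SCCU

Both algorithms start from one linear program. Fix a guess $\Delta>0$ and put
$$\epsilon'=\min\{\epsilon,\Delta\},\qquad S_x=B(x,\epsilon').$$
We say that $x$ *covers* the instances of $S_x$. Let $G_\Delta$ be the graph joining instances at distance at most $\Delta$. For a connected component $V$ of $G_\Delta$ and an integer $b$, consider nonnegative variables $y_q,z_q,f_{wq}$ with $y(V)=b$ and, for all $w,q\in V$,

$$y(B(w,\Delta))\ge1, \tag{1}$$
$$y_q\le z_q\le\min\{1,\,y(S_q)\}, \tag{2}$$
$$\sum_{q\in B(w,\Delta)}f_{wq}=\theta(1-z_w),\qquad \sum_{w\in B(q,\Delta)}f_{wq}\le(1-\theta)z_q. \tag{3}$$

Let $b_V$ be the least feasible $b$, or $\infty$ if there is none. We *accept* $\Delta$ if $\sum_V b_V\le\beta$.

**Lemma 1.** *In polynomial time one can find $0<\Delta\le\Delta^*$ and vectors $y,z$ satisfying (1) and (2), such that $y(X)\le\beta$, each $y(V)$ is an integer, and for all $T\subseteq X$,*
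$$\theta|T|\ \le\ \theta z(T)+(1-\theta)z(B(T,\Delta))\ \le\ z(B(T,\Delta)). \tag{4}$$

**Proof:** We show that every $\Delta\ge\Delta^*$ is accepted. Take a solution attaining $\Delta^*$. Each of its clusters lies in one component. Let $y$ indicate the exemplars and $z$ the explained instances. Every cluster has an exemplar and diameter at most $\Delta$, which gives (1) and (2).

In a cluster $C$ with $u$ explained instances, put $f_{wq}=\theta/u$ for unexplained $w$ and explained $q$. Let all other $f_{wq}$ be zero. Since $u\ge\theta|C|$, we have $\theta(|C|-u)/u\le1-\theta$, so (3) holds.

The value $\Delta^*$ is a pairwise distance, so we may take the least accepted positive pairwise distance. Summing (3) over $w\in T$ gives the first inequality of (4). The second holds because $T\subseteq B(T,\Delta)$. ∎

### 4.3 An Approximation Algorithm with Small Diameter

**Overview of the algorithm.** The relaxation decides how many exemplars each Gonzalez block receives. A local search places them, and a flow distributes the remaining instances. A *star* of block $P_j$ is either empty or a set $H$ with a *leader* $a\in H\cap P_j$ such that $H\subseteq S_a$. Put $\delta=0$ if $\theta=1$, and $\delta=\Delta$ otherwise.

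**Algorithm 1**

1. **Block Creation.** Compute the Gonzalez blocks, and $\Delta,y,z$ from Lemma 1. Give block $P_j$ exactly $\lceil y(P_j)\rceil$ stars, all empty. Throughout, $W$ is the set of instances in no star.
2. **Exemplar Selection.** While some block $P_j$ has a star $H$ and an instance $x\in P_j$ with $|S_x\cap W|>|H|$, let $F=S_x\cap W$ and do the following. If $x$ is a leader, add $F$ to its star. Otherwise remove $x$ from its star, if any, and replace $H$ by $F\cup\{x\}$ with leader $x$.
3. **Assignment of Remaining Instances.** Let $K_j$ be the union of the stars of $P_j$. Assign each $w\in W$ to a block with $d(w,P_j)\le\delta+\epsilon'$, giving block $j$ at most $(\lceil2/\theta\rceil-1)|K_j|$ instances.
4. **Cluster Creation.** Cluster $j$ consists of $K_j$ and the instances assigned to block $j$. The leaders are the exemplars. Discard empty clusters.

**Theorem 2.** *Algorithm 1 returns at most $k$ clusters with the following properties. (i) The diameter is at most $2(D^*+\Delta^*+\epsilon')\le6\,\mathrm{OPT}$, and at most $2(D^*+\epsilon)$ if $\theta=1$. (ii) A fraction at least $1/\lceil2/\theta\rceil\ge\theta/3$ of every cluster is explained. (iii) There are at most $\beta+k-1$ exemplars.*

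**Proof:** Each move in Step 2 keeps the stars disjoint and decreases $|W|$. When no move remains, every star of $P_j$ has size at least $\max_{x\in P_j}|S_x\cap W|$. Hence
$$|K_j|\ge\sum_{x\in P_j}y_x|S_x\cap W|. \tag{5}$$

We check Hall's condition for Step 3. Let $T\subseteq W$ and $A=B(T,\delta)$. Let $u$ be the sum of $|K_j|$ over the blocks admissible for some instance of $T$. Every $x$ that covers an instance of $A$ lies in such a block. So (5) and (2) give
$$u\ge\sum_{q\in A\cap W}y(S_q)\ge z(A\cap W)\ge z(T).$$
Every instance of $A\setminus W$ is in a star led by such an $x$, so also $u\ge|A\setminus W|\ge z(A\setminus W)$. Thus $z(A)\le2u$. By (4),
$$\theta|T|\le\theta u+2(1-\theta)u.$$
(For $\theta=1$ the term containing $B(T,\Delta)$ vanishes, so $\delta=0$ suffices.) This gives $|T|\le(2/\theta-1)u$, and the assignment exists.

Cluster $j$ lies in $B(g_j,D^*+\delta+\epsilon')$, which proves (i). The capacities give (ii). For (iii), the integer $\sum_j\lceil y(P_j)\rceil$ is less than $\beta+k$. ∎

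**Running time of Algorithm 1.** After the relaxation is solved, there are at most $n$ moves and one flow computation.

### 4.4 An Approximation Algorithm with the Optimal Ratio

**Overview of the algorithm.** Fix $\gamma\in(0,1/2]$ and an integer $\lambda\ge1$. The algorithm uses $\lambda\beta$ exemplars, so the main case is $\lambda=1$. It forms well-explained groups of small radius and then merges them into $k$ clusters. Put
$$\alpha=1-e^{-\lambda},\qquad \ell=\lceil\log_2(1/\gamma)\rceil,\qquad \Lambda=13\Delta,$$
$$r=3^\lambda(\ell+1),\qquad \rho=18\cdot9^\lambda\ell\Lambda.$$

A *slot* is a probability distribution $\mu_i$ on the instances. Let $h_i(q)=\mu_i(S_q)$ be the probability that a draw from slot $i$ covers $q$. The slot *reaches* $q$ if $h_i(q)>0$. For slots $\mu_1,\dots,\mu_M$, define
$$\pi_i(q)=\prod_{j>i}(1-h_j(q)),\qquad p(q)=1-\pi_0(q).$$
Thus $p(q)$ is the probability that independent draws, one per slot, cover $q$.

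**Algorithm 2**

1. **Relaxation.** Compute $\Delta,y,z$ from Lemma 1. Run Steps 2–5 separately in each component $V$ of $G_\Delta$.
2. **Slot Construction.** Write $y|_V$ as a sum of slots whose supports have diameter at most $10\Delta$ (Lemma 2). Take $\lambda$ copies of each, and list them as $\mu_1,\dots,\mu_M$.
3. **Exemplar Selection.** Set $W_0=V$. For $i=1,\dots,M$, choose $a_i$ in the support of $\mu_i$ to maximize $\pi_i(S_{a_i}\cap W_{i-1})$, and set $W_i=W_{i-1}\setminus S_{a_i}$. The $a_i$ are the exemplars. Let $W=W_M$ and $U=V\setminus W$.
4. **Group Creation.** Choose a maximal set $\Gamma\subseteq V$ with pairwise distances greater than $2(\rho+\Lambda)$. Put each exemplar in the group $K_v$ of a nearest $v\in\Gamma$. Put every other instance of $U$ in the group of one exemplar covering it.
5. **Assignment of Remaining Instances.** Call $v$ admissible for $w\in W$ if $d(w,K_v)\le r\Lambda$. Assign each $w$ to an admissible $v$, and let $Z_v$ be $K_v$ together with the instances assigned to $v$. Choose the assignment that maximizes the least ratio $|K_v|/|Z_v|$ over nonempty $Z_v$.
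6. **Cluster Creation.** Compute the Gonzalez blocks of $X$. Cluster $j$ is the union of the sets $Z_v$ with $v\in P_j$. Discard empty clusters.

**Theorem 3.** *Algorithm 2 returns at most $k$ clusters with the following properties. (i) The diameter is at most $2D^*+O(9^\lambda\Delta^*\log(1/\gamma))$. (ii) A fraction at least $(1-e^{-\lambda}-\gamma)\theta$ of every cluster is explained. (iii) There are at most $\lambda\beta$ exemplars.*

*In particular, for $\lambda=1$ the solution respects both $k$ and $\beta$, is $(1-1/e-\gamma)\theta$-explained, and has diameter $O(\mathrm{OPT}\cdot\log(1/\gamma))$.*

The proof uses four lemmas. In them we fix a component $V$ and take all balls inside $V$. This does not change balls of radius at most $\Delta$, so (1), (2) and (4) still hold.

The first lemma adapts the tree of disjoint balls used for capacitated $k$-center [15, 7, 2].

**Lemma 2.** *The vector $y|_V$ is a sum of $y(V)$ slots whose supports have diameter at most $10\Delta$. They can be found in polynomial time.*

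**Proof:** Start a tree at any instance of $V$. Suppose some instance is farther than $2\Delta$ from all tree nodes. By connectivity, some instance then has distance in $(2\Delta,3\Delta]$ from the set of nodes. Add it as a child of a nearest node, and repeat.

At the end, put each instance in the cell of a nearest node. The cell of $v$ lies in $B(v,2\Delta)$ and contains $B(v,\Delta)$. By (1), its $y$-mass is at least 1.

Process children before parents. At $v$, line up the mass passed by its children, followed by the mass of its own cell. Cut unit pieces from the front, splitting the mass of an instance when necessary. The remainder is less than 1, so it comes entirely from the cell of $v$. Pass it to the parent.

Nothing remains at the root, because $y(V)$ is an integer. Every piece cut at $v$ is supported in $B(v,5\Delta)$. ∎

**Lemma 3 (Coverage near every set).** *For every $A\subseteq V$,*
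$$|U\cap B(A,12\Delta)|\ge p(A).$$

**Proof:** Let $F_i=S_{a_i}\cap W_{i-1}$ be the set first covered by $a_i$. These sets partition $U$. The choice of $a_i$ is at least as good as a random draw from $\mu_i$, so
$$\sum_{q\in F_i}\pi_i(q)\ \ge\sum_{q\in W_{i-1}}h_i(q)\pi_i(q). \tag{6}$$
Let slot $i$ pay instance $q$ the nonnegative amount
$$c_i(q)=h_i(q)\pi_i(q)\,\mathbf 1[q\in W_{i-1}]+(1-\pi_i(q))\,\mathbf 1[q\in F_i].$$
By (6), slot $i$ pays at most $|F_i|$ in total. It pays only instances that it reaches.

Each $q$ receives exactly $p(q)$. To see this, let $\tau$ be the index with $q\in F_\tau$, or $\tau=M$ if $q\in W$. Since $h_i\pi_i=\pi_i-\pi_{i-1}$, the first terms sum to $\pi_\tau(q)-\pi_0(q)$. The second terms sum to $1-\pi_\tau(q)$. This also holds for $q\in W$, since $\pi_M=1$.

Hence $p(A)$ is at most the sum of $|F_i|$ over the slots that reach an instance of $A$. The support of such a slot comes within $\Delta$ of $A$ and has diameter at most $10\Delta$. Therefore $F_i\subseteq B(A,12\Delta)$. ∎

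Define the *surplus* of $q$ by
$$\sigma(q)=p(q)-(\alpha-\gamma/2)z_q.$$

**Lemma 4.** *We have $\sigma(q)\ge0$ for every $q$. If $v\in V$ and $V\not\subseteq B(v,\rho)$, then $\sigma(B(v,\rho))\ge e^\lambda$.*

**Proof:** We first prove
$$\sigma(q)\ge y_q\left(\frac\gamma2+\frac{e^{-\lambda}}{3\,y(B(q,\Lambda))}\right). \tag{7}$$
If $z_q=0$, then $y_q=0$ and (7) is immediate. Otherwise, let $L\ge1$ be the number of slots reaching $q$ before copying. Their supports lie in $B(q,\Lambda)$, so $L\le y(B(q,\Lambda))$. Their values $h_i(q)$ sum to $y(S_q)\ge z_q$. As in [1], the AM–GM inequality and concavity on $[0,1]$ give
$$p(q)\ge1-(1-z_q/L)^{\lambda L}\ge z_q\bigl(1-(1-1/L)^{\lambda L}\bigr).$$
Also,
$$(1-1/L)^{\lambda L}\le e^{-\lambda}e^{-1/(2L)}\le e^{-\lambda}\Bigl(1-\frac1{3L}\Bigr).$$
Together with $z_q\ge y_q$, these inequalities prove (7).

Next we show that every $x\in V$ satisfies
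$$\sigma(B(x,\ell\Lambda))\ge e^{-\lambda}/6. \tag{8}$$
Put $Y_s=y(B(x,s\Lambda))$. By (1), $Y_1\ge1$.

*Case 1:* $Y_{s+1}\le2Y_s$ for some $1\le s\le\ell$. Summing (7) over $B(x,s\Lambda)$ gives at least $e^{-\lambda}Y_s/(3Y_{s+1})\ge e^{-\lambda}/6$.

*Case 2:* There is no such $s$. Then $Y_\ell\ge2^{\ell-1}\ge1/(2\gamma)$. Summing (7) over $B(x,\ell\Lambda)$ gives at least $\gamma Y_\ell/2\ge1/4$.

Finally, follow a path of $G_\Delta$ from $v$ to an instance outside $B(v,\rho)$. For $0\le j<6\cdot9^\lambda$, let $x_j$ be the first instance on the path at distance at least $3j\ell\Lambda$ from $v$. Its distance from $v$ is less than $3j\ell\Lambda+\Delta$. The balls $B(x_j,\ell\Lambda)$ are therefore disjoint and lie in $B(v,\rho)$. By (8), their total surplus is at least $9^\lambda e^{-\lambda}\ge e^\lambda$. ∎

**Lemma 5.** *Let $t=(\alpha-\gamma)\theta$. Step 5 has an admissible assignment with $|K_v|\ge t|Z_v|$ for all $v\in\Gamma$.*

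**Proof:** *Case 1:* $|\Gamma|=1$. For each $w\in W$, (4) and $\sigma\ge0$ give $p(B(w,\Delta))>0$. By Lemma 3, $w$ is within $\Lambda$ of $U$, so the single group is admissible for it. Lemma 3 and (4) also give $|U|\ge p(V)\ge(\alpha-\gamma/2)z(V)\ge t|V|$.

*Case 2:* $|\Gamma|\ge2$. Give $v$ the capacity $\lfloor|K_v|(1-t)/t\rfloor$. It suffices to verify Hall's condition. Fix $T\subseteq W$ and put
$$t_1=(\alpha-\gamma/2)\theta,\qquad U_s=U\cap B(T,s\Lambda),\qquad A_s=B(T\cup U_s,\Delta).$$
Then $U\cap B(A_s,12\Delta)\subseteq U_{s+1}$. The sets $T$ and $U_s$ are disjoint, so Lemma 3, $\sigma\ge0$ and (4) give
$$|U_{s+1}|\ \ge\ (\alpha-\gamma/2)\,z(A_s)\ \ge\ t_1\bigl(|T|+|U_s|\bigr).$$
Starting from $U_0=\emptyset$, induction yields
$$|U_r|\ \ge\ (\alpha-\gamma/2)\,z(A_{r-1})\ \ge\ \frac{t_1-t_1^{\,r+1}}{1-t_1}\,|T|\ \ge\ \frac{t}{1-t}\,|T|. \tag{9}$$
For the last step, $\alpha^r\le\exp(-re^{-\lambda})\le e^{-\ell-1}\le\gamma/2$. Hence $t_1^{\,r+1}\le\theta\gamma/2=t_1-t$.

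Let $J\subseteq\Gamma$ be the set of centers admissible for some instance of $T$. These are exactly the centers whose groups meet $U_r$. Put
$$A=A_{r-1}\cup\bigcup_{v\in J}B(v,\rho).$$
We claim that every $q\in U\cap B(A,12\Delta)$ lies in $K_v$ for some $v\in J$. If $q$ is within $12\Delta$ of $A_{r-1}$, then $q\in U_r$ and the claim holds. Otherwise $d(q,v)\le\rho+12\Delta$ for some $v\in J$. Every exemplar covering $q$ is then within $\rho+\Lambda$ of $v$, so $v$ is its unique nearest center, and $q\in K_v$.

The balls $B(v,\rho)$ for $v\in J$ are disjoint. None contains $V$, because $|\Gamma|\ge2$. Lemmas 3 and 4 and inequality (9) now give
$$\sum_{v\in J}|K_v|\ \ge\ p(A)=(\alpha-\gamma/2)z(A)+\sigma(A)\ \ge\ \frac t{1-t}|T|+e^\lambda|J|.$$
Since $t/(1-t)\le\alpha/(1-\alpha)<e^\lambda$, it follows that
$$\sum_{v\in J}\Bigl\lfloor\frac{1-t}{t}|K_v|\Bigr\rfloor\ \ge\ \frac{1-t}{t}\sum_{v\in J}|K_v|-|J|\ \ge\ |T|.$$
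This is Hall's condition. ∎

**Proof of Theorem 3:** By maximality of $\Gamma$, every exemplar in $K_v$ is within $2(\rho+\Lambda)$ of $v$. So every instance of $Z_v$ is within
$$R=2(\rho+\Lambda)+\Delta+r\Lambda=O(9^\lambda\ell\Delta)$$
of $v$. Cluster $j$ therefore lies in $B(g_j,D^*+R)$. Since $\Delta\le\Delta^*$, this proves (i).

Every instance of $K_v$ is covered by an exemplar in $K_v$. By Lemma 5, the nonempty sets $Z_v$ form a $t$-explained solution. Step 6 only merges them, which proves (ii).

There is at most one exemplar per slot, and there are $\lambda y(X)\le\lambda\beta$ slots. This proves (iii). ∎

**Corollary 1.** *For every fixed integer $\lambda\ge1$ and $\gamma\in(0,1/2]$, one can compute in polynomial time a $(1-e^{-\lambda}-\gamma)$-explained solution with at most $k$ clusters, at most $\lambda N^*$ exemplars and diameter $2D^*+O(9^\lambda\epsilon\log(1/\gamma))$.*

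**Proof:** Solve the relaxation with $\theta=1$ and $\Delta=2\epsilon$. The proof of Lemma 1 shows that $\sum_Vb_V\le N^*$, so $N^*$ need not be known. Then run Steps 2–6. ∎

The choices $(\lambda,\gamma)=(1,0.002)$ and $(5,0.003)$ give 63% and 99%. The same fractional solution in Algorithm 1 explains half of every cluster with $N^*+k-1$ exemplars.

**Remark.** The constant hidden in Theorem 3(i) is large, mostly because of $\rho$. It drops considerably if one tolerates one further unexplained instance per cluster. Group the covered instances directly by the Gonzalez block of their exemplar, and round the capacities up. Hall's condition follows from (9), summed over components, whose derivation does not use $\Gamma$. Every cluster $C$ then has more than $t(|C|-1)$ explained instances, and the diameter is at most $2(D^*+\epsilon+13r\Delta^*)$.

**Running time of Algorithm 2.** Lemma 1 solves polynomially many linear programs with $O(n^2)$ variables. Step 3 uses products of at most $\lambda n$ rationals. The best ratio in Step 5 is one of $O(n^2)$ fractions, each tested by one flow. The algorithm is deterministic and runs in time polynomial in the input size, $\lambda$ and $\log(1/\gamma)$.

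## 5 Related Work

**Explanation and Clustering.** The model is due to Davidson et al. [8], as is the idea of attaching covered instances to the Gonzalez block of their exemplar. Per-cluster coverage requirements have been studied for a *given* clustering, using tags [17] or prototypes chosen by integer programming [4]. We know of no earlier approximation guarantee for the worst explained cluster when the clusters and a bounded set of exemplars are chosen together.

**Comparison to Multi-Objective Coverage.** Maximizing the minimum of many monotone submodular functions under a budget $\beta$ is inapproximable in general [16]. Ratios approaching $1-1/e$ are known for a constant number of objectives [5] and for $o(\beta/\log^3\beta)$ objectives [18]. Coverage with prescribed color classes is studied in [3]. In these works the objectives are part of the input. Theorem 3 allows as many clusters as exemplars, and it relies on the freedom to choose them.

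**Comparison to Capacitated and Fair Clustering.** Integer budgets per component, trees of disjoint balls and Hall-type conditions on neighborhoods come from capacitated $k$-center [15, 7, 2]. There each center has a fixed capacity. Here the capacity of an exemplar depends on its overlap with the other exemplars. Forming small balanced groups and then merging them follows the fairlet approach [6], in which the two colors are given in advance.

**Rounding for Coverage.** Step 3 of Algorithm 2 is the standard method of conditional expectations, closely related to pipage rounding [1]. The payments in Lemma 3 resemble the gain splitting used for online matching [9]. Related element-by-element accounting appears in covering games [13] and non-oblivious local search [12]. We use such accounting to obtain a statement about all subsets of a metric space, which Lemmas 4 and 5 turn into a guarantee for every cluster.

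## 6 Future Work and Conclusions

Requiring every cluster to be explained leaves the approximation threshold at $1-1/e$, the same as for total coverage. Coming within any fixed distance of this threshold costs a constant factor in diameter and needs no extra clusters or exemplars.

Our results are tight for the explained fraction, but we have not shown them to be tight for the diameter. We do not know whether the factor $O(\log(1/\gamma))$ can be replaced by an absolute constant, or whether the small constants of Theorem 2 are possible without extra exemplars. The algorithms have not been evaluated experimentally.
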